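# Optimal Interaction in Personalized and Private Peer-to-Peer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who learn personal models over a similarity graph under differential privacy consult their data repeatedly and release a noisy answer each time. We determine how many releases each agent needs, on every weighted graph. The answer depends on one number $r_i$, which for general convex losses is the expected number of visits to $i$ of a killed random walk started at $i$. We give an asynchronous algorithm that reaches relative error $\alpha$ with $\frac12(1+\sqrt{r_i})\log(1/\alpha)$ releases from each agent $i$, up to a noise term that does not grow with time. We prove that no private protocol improves on this rate by more than a factor that tends to $2$ as $r_i$ grows, whatever its messages and however often the other agents release. A second algorithm attains the optimal rate up to a universal constant for all values of $r_i$. In particular, the number of releases stays bounded as the condition number grows on transient networks, and diverges on recurrent ones.

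## 1 Introduction

A phone or a medical sensor rarely holds enough data to train a good model for its owner, and that data is often too sensitive to leave the device. In the framework of Bellet et al. (2018), devices sit on a graph whose edges join similar users. Each learns its own model under a penalty that keeps neighboring models close, and everything it sends is differentially private.

Their algorithm has each agent return to its data many times. Every such *release* takes a computation on the sensitive data and part of the privacy budget. Their guarantee calls for a number of releases proportional to the condition number, and this number must be tuned against the accumulated noise. They also describe a warm start in which each agent releases once and the network propagates the results, but it does not reach the optimum.

Accelerated methods lower the count to the square root of the condition number (Wang et al., 2018; Sadiev et al., 2022). This is known to be optimal on particular graphs, among algorithms that combine gradients linearly. Such results do not say what a given network requires. They do not even show that iterating is necessary, since a release may be much richer than a gradient: without privacy, an agent could publish its whole dataset at once.

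We therefore ask: *on a given graph, how many times must each agent use its data?* We show that, for large datasets and as the relative error $\alpha$ tends to $0$, the answer for agent $i$ is
$$
\Theta\left(\log\frac1\alpha\Big/\log\frac{\sqrt{r_i}+1}{\sqrt{r_i}-1}\right),
$$
with universal constants, where $r_i$ is the return number defined in Section 2.2. One protocol attains this for all agents simultaneously.

The result has three parts. First, we combine a coordinate step and a propagation step into a single update, which needs $\frac12(1+\sqrt{r_i})\log(1/\alpha)$ releases. On a large three-dimensional grid this is at most $1.12\log(1/\alpha)$, whatever the condition number. Second, we make the update private at a cost comparable to one noisy release, and we give a variant in which weakly coupled agents release still less often. Third, we prove the matching lower bound for all $(\epsilon,\delta)$-private protocols, with no restriction on messages or computation.

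Section 2 presents the setting and the non-private algorithm. Section 3 contains the private algorithms and the lower bound. Section 4 reviews related work, and Section 5 evaluates the bounds on standard networks. The longer proofs and a neighbor-only implementation are in the supplementary material.

## 2 Peer-to-Peer Personalized Learning with Propagated Coordinate Steps

### 2.1 Problem Setting

There are $n\ge2$ agents on a connected graph with symmetric weights $W_{ij}\ge0$, $W_{ii}=0$, and degrees $D_{ii}=\sum_jW_{ij}$. Agent $i$ holds a dataset $\mathcal S_i$ of $m_i\ge1$ records and has the local loss
$$
f_i(\theta)=\frac1{m_i}\sum_{z\in\mathcal S_i}\ell_i(\theta;z),\qquad\theta\in\mathbb R^p .
$$
Each $\ell_i(\cdot;z)$ is convex, $L_i$-Lipschitz and $\beta_i$-smooth in the Euclidean norm, with $L_i,\beta_i>0$. We allow $\beta_i=\infty$, meaning no smoothness assumption. Everything except the records is public.

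A *protocol* appends releases to a public transcript, which starts with a public random tape. The transcript so far determines who releases next, or that the protocol stops. A *release* is any measurable function of the transcript, the sender's dataset and the sender's private random tape. Forwarding or processing public information does not count as a release. At the end, agent $i$ computes its model $\widehat\Theta_i$ from the transcript, its dataset and its tape.

### 2.2 Objective Function

Let $\Theta\in\mathbb R^{n\times p}$ have the models as rows, and write $\|X\|_M^2=\operatorname{tr}(X^\top MX)$. The agents minimize
$$
\mathcal Q(\Theta)=\frac12\|\Theta\|_A^2+\sum_{i=1}^nf_i(\Theta_i),\qquad A=D-W+\operatorname{diag}(s_i),\quad s_i>0 .
$$
This is the objective of Bellet et al. (2018), with their factor $\mu D_{ii}c_i$ absorbed into $\ell_i$ and with $s_i=2\mu D_{ii}c_i\lambda_i$. Define
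$$
G=A^{-1},\qquad K=G+\operatorname{diag}(1/\beta_i),\qquad B=K^{-1},
$$
$$
r_i=K_{ii}B_{ii},\qquad \tau_i=\frac{1+\sqrt{r_i}}2,\qquad q_i=\frac{\sqrt{r_i}-1}{\sqrt{r_i}+1}=1-\frac1{\tau_i}.
$$

We call $r_i$ the *return number* of agent $i$. Consider the walk that moves from $j$ to $k$ with probability $W_{jk}/A_{jj}$ and is killed otherwise. When all $\beta_j=\infty$, $r_i=A_{ii}G_{ii}$ is its expected number of visits to $i$ when started at $i$, counting the start. In general $r_i>1$, because $G$ has positive entries. Moreover,
$$
1/B_{ii}=\min\{x^\top Kx:x_i=1\}\ge1/A_{ii}+1/\beta_i. \tag{1}
$$
Hence $r_i\le\min\{A_{ii}G_{ii},\,1+\beta_iG_{ii}\}$, so smoothness can only lower the return number.

Let $\Theta^\star$ be the minimizer and $U^\star=-A\Theta^\star$, so that $U_i^\star\in\partial f_i(\Theta_i^\star)$. We measure error by $\|\widehat\Theta-\Theta^\star\|_A^2$. This is at most twice the objective gap, and for smooth losses the two agree up to a factor depending only on $A$ and $\beta$. We compare it with the error of starting both models and gradients at zero:
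$$
\Delta=\|U^\star\|_K^2=\|\Theta^\star\|_A^2+\sum_i\|U_i^\star\|^2/\beta_i .
$$

### 2.3 Non-Private Algorithm

**Time and communication models.** Agent $i$ wakes up at the ticks of its own Poisson clock of rate $\tau_i$. The clocks are independent of the data and are part of the public tape. For now, each release is relayed through the network before the next one occurs. Section B shows how to work with neighbor broadcasts alone.

**Algorithm.** The state is a public matrix $U$ of gradient estimates, initially $0$, and the models are $\Theta=-GU$. Put $\gamma_i=K_{ii}/\sqrt{r_i}=\sqrt{r_i}/B_{ii}$ and $\gamma_i'=\gamma_i-1/\beta_i$, which is positive by (1). When agent $i$ wakes up, two steps take place.

- *Release step:* agent $i$ computes $\theta^+$ and releases $d_i$, where
$$
\theta^+=\arg\min_\theta\Big\{f_i(\theta)-\langle U_i,\theta\rangle+\frac{\|\theta-\Theta_i\|^2}{2\gamma_i'}\Big\},\qquad d_i=\frac{\Theta_i-\theta^+}{\gamma_i'}. \tag{2}
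$$
- *Propagation step:* with $x=d_i$ and $e_i$ the $i$-th basis vector, the state becomes
$$
U\leftarrow U+\frac{e_i+\gamma_iBe_i}{2\tau_i}\,x^\top. \tag{3}
$$

Each agent stores only its own rows of $U$ and $\Theta$, together with precomputed coefficients. When all $\beta_j=\infty$, the update has a simple description. Agent $i$ takes a proximal coordinate step with $\sqrt{r_i}$ times the usual step size. Every other agent $j$ copies this displacement, scaled by $\sqrt{r_i}/(1+\sqrt{r_i})$ times the probability $G_{ji}/G_{ii}$ that the walk from $j$ reaches $i$.

**Convergence analysis.** By time $H$, agent $i$ has made $\tau_iH$ releases in expectation.

**Proposition 1 (Convergence rate).** *For every $H\ge0$, $\ \mathbb E\|\Theta(H)-\Theta^\star\|_A^2\le e^{-H}\Delta$.*

*Proof.* Let $V=\|U-U^\star\|_K^2$, which is at least $\|\Theta-\Theta^\star\|_A^2$. Let $u_i$ and $w_i$ be the $i$-th rows of $U-U^\star$ and $-K(U-U^\star)$, so that $\sum_i\langle u_i,w_i\rangle=-V$. We have
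$$
\|e_i+\gamma_iBe_i\|_K^2=K_{ii}+2\gamma_i+\gamma_i^2B_{ii}=4\gamma_i\tau_i.
$$
So for any $x$, step (3) changes $V$ to a value $V^+$ with
$$
\tau_i(V^+-V)=\langle x,\gamma_iu_i-w_i\rangle+\gamma_i\|x\|^2. \tag{4}
$$
By (2), $U_i+d_i\in\partial f_i(\theta^+)$, and $\theta^+-\Theta_i^\star-(u_i+d_i)/\beta_i=w_i-\gamma_id_i$. Cocoercivity of the gradient (monotonicity if $\beta_i=\infty$) gives
$$
\langle u_i+d_i,\;w_i-\gamma_id_i\rangle\ge0. \tag{5}
$$
For $x=d_i$, this says that (4) is at most $\langle u_i,w_i\rangle$. Summing over the clocks yields $\frac{d}{dt}\mathbb EV\le-\mathbb EV$. ∎

**Remark 1.** This proof uses only that $A$ is positive definite. Proposition 1 and Theorem 1 below therefore hold for any task-relationship matrix.

## 3 Differentially Private Algorithms and Their Optimality

### 3.1 Privacy Model

As in Bellet et al. (2018), the adversary sees all communication. A protocol is *$(\epsilon,\delta)$-private for agent $i$* if its transcripts $\Pi,\Pi'$ on any two inputs differing in one record of $\mathcal S_i$ satisfy
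$$
\Pr(\Pi\in\mathcal O)\le e^\epsilon\Pr(\Pi'\in\mathcal O)+\delta\quad\text{for all events }\mathcal O .
$$
It is *$(\epsilon,\delta)$-private* if this holds for every agent. Final models stay on the devices and need not be private.

### 3.2 Privacy-Preserving Scheme

Fix a horizon $H$ and budgets $\rho_i>0$. Give a release at time $t$ the weight $\omega(t)=e^{-(H-t)/2}$. Let $\Omega_i(t)$ be $2\tau_i$ plus the total weight of the earlier releases of agent $i$. In place of $d_i$, the agent releases
$$
x=d_i+\mathcal N(0,\sigma_i(t)^2I_p),\qquad \sigma_i(t)^2=\frac{L_i^2}{\rho_im_i^2}\cdot\frac{\Omega_i(t)\,(\Omega_i(t)+\omega(t))}{\tau_i\,\omega(t)}. \tag{6}
$$
It needs to read the time, but it need not know its future ticks or how often others have released.

**Theorem 1 (Privacy and utility).** *For every $\delta\in(0,1)$, this scheme is $(\rho_i+2\sqrt{\rho_i\log(1/\delta)},\delta)$-private for agent $i$. Agent $i$ makes $\tau_iH$ releases in expectation, and*
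$$
\mathbb E\|\Theta(H)-\Theta^\star\|_A^2\le e^{-H}\Delta+42\,p\sum_{i=1}^n\frac{K_{ii}L_i^2}{\rho_im_i^2}.
$$

The noise term does not depend on $H$, so the horizon need not be tuned against it. For comparison, suppose each agent already knew $U_i^\star$ and released it once, with Gaussian noise calibrated to sensitivity $2L_i/m_i$ and its whole budget. The noise term above is $21$ times the resulting value of $\mathbb EV$.

In dense networks $r_i$ can be close to $1$. Such an agent has little influence on the others, and its old releases remain useful for a long time. The next result exploits this.

**Theorem 2 (Fewer releases for weakly coupled agents).** *There are a universal constant $C_0$ and a constant $C_1=C_1(A,\beta)\ge1$ with the following property. For every $H\ge0$, there is a protocol with the privacy guarantee of Theorem 1 in which each agent $i$ makes at most $C_0H/\log(1/q_i)$ releases in expectation, and*
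$$
\mathbb E\|\widehat\Theta-\Theta^\star\|_A^2\le C_1\Big(e^{-H}\Delta+(1+H)^2p\sum_{i=1}^n\frac{L_i^2}{\rho_im_i^2}\Big).
$$

We have not optimized $C_0$, which is large.

### 3.3 Lower Bound

**Theorem 3 (Necessary releases).** *Fix $A$, $\beta$, $L$, an agent $i$, and numbers $\epsilon>0$ and $T\ge0$. There are constants $C,\Delta_0>0$ such that the following holds whenever*
$$
m:=\textstyle\sum_jm_j\ge C,\qquad p\ge C\log m,\qquad \delta\le1/(m\log^6m).
$$
*There are losses as in Section 2.1 for which every $(\epsilon,\delta)$-private protocol, in which agent $i$ makes at most $T$ releases in expectation on each input, has an input with $\Delta=\Delta_0$ and*
$$
\mathbb E\|\widehat\Theta-\Theta^\star\|_A^2\ge\tfrac15\,q_i^{\,2T+3}\,\Delta .
$$

The other agents may release any number of times, and messages may have any length. Since $\Delta_0$ does not depend on $m$, more data does not remove the need for interaction.

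To compare the bounds, fix $\epsilon$ and let $m\to\infty$ with equal dataset sizes and, say, $p=\lceil\sqrt m\rceil$ and $\delta=m^{-2}$. The noise terms in Theorems 1 and 2 then vanish. Say that $(T_1,\dots,T_n)$ *suffices for* $\alpha\in(0,1)$ if $(\epsilon,\delta)$-private protocols with at most these expected numbers of releases reach expected error $\alpha\Delta+o(1)$, uniformly over losses and inputs. The three theorems give our main result.

**Corollary 1 (Optimal interaction).** *On every graph, any vector that suffices for $\alpha$ satisfies*
$$
T_i\ge\frac{\log(1/(5\alpha))}{2\log(1/q_i)}-\frac32\qquad\text{for every }i.
$$
*Conversely, each of the two vectors*
$$
T_i=\tau_i\log\frac1\alpha\qquad\text{and}\qquad T_i=\frac{C_0\log(C_1/\alpha)}{\log(1/q_i)}
$$
*suffices for $\alpha$.*

As $\alpha\to0$, the second vector is within the universal factor $2C_0$ of the lower bound in every coordinate. The first is within the factor $2\tau_i\log(1/q_i)\le2/q_i$, which tends to $2$ as $r_i$ grows. In particular, no agent can save more than a constant factor by having the others work harder.

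## 4 Related Work

**Decentralized personalized learning.** The objective and model propagation come from Vanhaesebrouck et al. (2017), and the private setting from Bellet et al. (2018). Wang et al. (2018) give accelerated methods, one of which multiplies all gradients by $G$ in each round. Hanzely et al. (2020) and Sadiev et al. (2022) give optimal methods under span assumptions, for the complete graph and for worst-case graphs respectively. These bounds involve global condition numbers, whereas Corollary 1 is tight for each graph and each agent.

**Randomized splitting.** Our update combines the ideas of Peaceman–Rachford splitting (Lions and Mercier, 1979) and randomized Kaczmarz projections (Strohmer and Vershynin, 2009). Its closest relatives are Point-SAGA (Defazio, 2016) and coordinate methods with square-root sampling (Allen-Zhu et al., 2016; Chambolle et al., 2018). For graph Laplacians, a non-private rate of order $\tau_i$ can also be derived by applying the latter to the dual problem. Proposition 1 gives the constant, needs no momentum and covers every positive definite coupling. For finite sums, Hannah et al. (2018) showed that periodic snapshots give a logarithmic speedup. Theorem 2 builds on this idea, with a different period for each level of coupling.

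**Interaction and privacy.** Smith et al. (2017) asked whether locally private convex learning needs interaction, and proved lower bounds for oracle-based algorithms. Dagan and Feldman (2020) treated arbitrary non-interactive local protocols. Joseph et al. (2020) transferred communication lower bounds to local privacy. These works give each party one record, while Theorem 3 allows large datasets and approximate privacy.

Our proof splits a chain between two sides, as Arjevani and Shamir (2015) and Woodworth and Srebro (2016) do for restricted algorithms. It hides the chain by pointer chasing (Nisan and Wigderson, 1993). That privacy limits the information in a transcript goes back to McGregor et al. (2010). Our version combines the score attack of Cai et al. (2023) with the log-Sobolev argument of Aras et al. (2019).

## 5 Examples

Take $\beta_i=\infty$ and $s_i=sD_{ii}$ with $s\le1/2$, so that the condition number of $A$ on a regular graph is of order $1/s$. Then
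$$
r_i=\sum_{t\ge0}(1+s)^{-t}\,\big[(D^{-1}W)^t\big]_{ii}.
$$
Classical return probabilities give the table below. Rings and tori are taken large relative to $1/s$.

| Network | Return number | Optimal releases per unit of $\log(1/\alpha)$ |
|---|---|---|
| Two agents | $\Theta(1/s)$ | $\Theta(s^{-1/2})$ |
| Ring | $\Theta(s^{-1/2})$ | $\Theta(s^{-1/4})$ |
| Two-dimensional torus | $\Theta(\log(1/s))$ | $\Theta(\sqrt{\log(1/s)})$ |
| Three-dimensional torus | $1+\Theta(1)$, below $1.52$ | $\Theta(1)$, below $1.12$ |
| Complete graph, $ns\ge2$ | $1+\Theta(1/(ns))$ | $\Theta(1/\log(ns))$ |

For smooth losses with $\beta_i$ of order $D_{ii}$, the guarantee of Bellet et al. (2018) is of order $1/s$ in every row, and that of accelerated full-gradient methods is of order $s^{-1/2}$. In the limit of an infinite network, $r_i$ stays bounded as $s\to0$ exactly when the walk is transient.

## 6 Conclusion

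The number of times an agent must use its private data is set by its return number, which can be far smaller than the condition number. Two questions remain. Our hard losses are general convex functions, and special families such as generalized linear models may need fewer releases. We also count releases rather than relayed messages, and we do not know whether both can be minimized together.

# SUPPLEMENTARY MATERIAL

Section A proves Theorems 1–3, and Section B gives the neighbor-only implementation. Symbols introduced in a proof are local to it. In all our algorithms a jump grows at most linearly with the state and the number of jumps has all exponential moments, so the expectations we differentiate are finite.

## A Proofs

### A.1 Proof of Theorem 1

**Privacy.** We use three facts about zero-concentrated privacy (zCDP) from Bun and Steinke (2016). Gaussian noise of variance $\sigma^2$ on a query of sensitivity $c$ is $c^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy.

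Changing one record changes $f_i$ by a $(2L_i/m_i)$-Lipschitz function. The objective in (2) is $(1/\gamma_i')$-strongly convex, so $\theta^+$ moves by at most $2\gamma_i'L_i/m_i$. Given the earlier transcript, $d_i$ therefore has sensitivity $2L_i/m_i$.

Condition on the clocks, which fixes all variances. By (6), a release at time $t$ costs
$$
2\tau_i\rho_i\Big(\frac1{\Omega_i(t)}-\frac1{\Omega_i(t)+\omega(t)}\Big).
$$
These costs telescope to at most $\rho_i$. Releases by other agents depend on $\mathcal S_i$ only through the transcript.

**Utility.** The noise is centered, so (4) and (5) give
$$
\frac d{dt}\mathbb EV\le-\mathbb EV+p\sum_i\gamma_i\,\mathbb E\sigma_i(t)^2 .
$$
The Poisson sum $\Omega_i(t)-2\tau_i$ has mean $\tau_i\int_0^t\omega\le2\tau_i$ and variance $\tau_i\int_0^t\omega^2\le\tau_i$. Hence $\mathbb E[\Omega_i(\Omega_i+\omega)]\le16\tau_i^2+5\tau_i\le21\tau_i^2$. Integrating against $e^{-(H-t)}=\omega(t)^2$, we obtain
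$$
\mathbb EV(H)\le e^{-H}\Delta+21p\sum_i\frac{\gamma_i\tau_iL_i^2}{\rho_im_i^2}\int_0^H\omega(t)\,dt .
$$
The integral is at most $2$, and $\gamma_i\tau_i\le K_{ii}$. ∎

### A.2 Proof of Theorem 2

**A fixed-point form.** For $a\in\mathbb R^p$, define
$$
\theta_i(a)=\arg\min_\theta\Big\{f_i(\theta)+\frac{\|\theta-\sqrt{\gamma_i}\,a\|^2}{2\gamma_i'}\Big\},\qquad u=\frac{\sqrt{\gamma_i}\,a-\theta_i(a)}{\gamma_i'},\qquad R_i(a)=2\sqrt{\gamma_i}\,u-a .
$$
Then $u\in\partial f_i(\theta_i(a))$. With $w=\theta_i(a)-u/\beta_i$, we have $a=\sqrt{\gamma_i}u+w/\sqrt{\gamma_i}$ and $R_i(a)=\sqrt{\gamma_i}u-w/\sqrt{\gamma_i}$. Cocoercivity gives $\langle u-u',w-w'\rangle\ge0$ for any two such pairs, so $R_i$ is $1$-Lipschitz. As in Section A.1, its sensitivity is at most $4\sqrt{\gamma_i}L_i/m_i$.

Let $\Gamma=\operatorname{diag}(\gamma_i)$ and $\tilde K=\Gamma^{-1/2}K\Gamma^{-1/2}$. Put
$$
S=(I-\tilde K)(I+\tilde K)^{-1},\qquad b^\star=(I+\tilde K)\Gamma^{1/2}U^\star,\qquad a^\star=Sb^\star.
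$$
Then $\sqrt{\gamma_i}a_i^\star=\Theta_i^\star+\gamma_i'U_i^\star$, so $\theta_i(a_i^\star)=\Theta_i^\star$ and $R_i(a_i^\star)=b_i^\star$. The matrix
$$
\Lambda=S^2(I-S^2)^{-1}=\tfrac14(\tilde K+\tilde K^{-1}-2I)
$$
is positive semidefinite, with $\Lambda_{ii}=\tau_i-1>0$. Cauchy–Schwarz in each eigenspace of $S$ gives, for all $v,z$,
$$
\|S(v+z)\|^2\le\|v\|^2+\|z\|_\Lambda^2. \tag{7}
$$

**The protocol.** Put agent $i$ in class $k$, the least integer $k\ge1$ with $\Lambda_{ii}\ge e^{-6k}$. A subscript $(k)$ denotes restriction to class $k$. Let $\eta_k=e^{-2k}/16$. Let $M$ be block diagonal with
$$
M_{(k)}=\frac{2^k}{\eta_k}\big(\Lambda_{(k)}+\operatorname{diag}\Lambda_{(k)}\big),\qquad N=(I+M)^{-1}.
$$
Since $\sum_k2^{-k}\le1$, Cauchy–Schwarz gives
$$
\|z\|_\Lambda^2\le\sum_k\eta_k\|z_{(k)}\|_M^2. \tag{8}
$$

The public state consists of $y,c\in\mathbb R^{n\times p}$, both initially $0$. At any time, put $\bar b=y+Nc$, $a=S\bar b$ and $b_i=R_i(a_i)$. Between events, $\dot y=-y+(I-N)c$. There are two kinds of releases.

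- *Corrections.* Agent $i$ of class $k$ has a Poisson clock of rate $\nu_i=M_{ii}/\eta_k$. At a tick it releases $b_i$, and $y\leftarrow y+Me_i(b_i-\bar b_i)^\top/\nu_i$.
- *Snapshots.* Class $k$ cuts time into windows of length $k$. At a public uniform time in each window, all its agents release $b_i$. These values replace $c_{(k)}$ at the end of the window.

The $j$-th release of each kind by agent $i$ carries Gaussian noise with zCDP cost $\rho_i/(2j(j+1))$. The costs sum to at most $\rho_i$. At time $H$, agent $i$ outputs $\theta_i(a_i)$.

An agent of class $k$ makes $H(\nu_i+1/k)$ releases in expectation, where $\nu_i=512(2e^4)^k\Lambda_{ii}$. For $k=1$, $\nu_i=O(\Lambda_{ii})$. For $k\ge2$, we have $\Lambda_{ii}<e^{-6(k-1)}$, so $\nu_i=O(1/k)$. Since
$$
\log(1/q_i)=\log(1+1/\Lambda_{ii})\le\min\{7k,\,1/\Lambda_{ii}\},
$$
the expected count is $O(H/\log(1/q_i))$ in both cases.

**Convergence.** Let $\Xi$ be $p$ times the sum over agents of the largest expected noise variance at any time up to $H$. Then $\Xi\le C(A,\beta)(1+H)^2p\sum_iL_i^2/(\rho_im_i^2)$. Define
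$$
v=y-(I-N)b^\star,\qquad z=N(c-b^\star),\qquad \tilde b=b-b^\star,
$$
$$
\Phi=\|v\|_{M^{-1}}^2,\qquad E_k=\|(c-b^\star)_{(k)}\|_N^2=\|z_{(k)}\|^2_{I+M},\qquad F_k=\|\tilde b_{(k)}\|_N^2 .
$$
Then $\bar b-b^\star=v+z$, and $\dot v=-v+Mz$ between events. Replacing a block of $c$ does not change $v$. Apart from the noise in the corrections, the expected rate of change of $\Phi$ is
$$
-2\Phi+2\langle v,z\rangle+2\langle v,\tilde b-v-z\rangle+\sum_k\eta_k\|(\tilde b-v-z)_{(k)}\|^2 .
$$
Now $2\langle v,\tilde b-v\rangle=\|\tilde b\|^2-\|v\|^2-\|\tilde b-v\|^2$, and $\|\tilde b\|\le\|S(v+z)\|$ because each $R_i$ is $1$-Lipschitz. By (7) and (8), the rate is at most
$$
-2\Phi-\tfrac12\|\tilde b-v\|^2+2\sum_k\eta_kE_k .
$$
Since $N\preceq M^{-1}$ and $N\preceq I$, we have $\sum_kF_k\le2\Phi+2\|\tilde b-v\|^2$. Including the noise, we obtain
$$
\frac d{dt}\mathbb E\Phi\le-\mathbb E\Phi-\frac14\sum_k\mathbb EF_k+2\sum_k\eta_k\mathbb EE_k+\frac\Xi{16}. \tag{9}
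$$

In the first window of class $k$, $E_k\le\|b^\star_{(k)}\|^2$. The trajectory within a window is independent of that window's snapshot time. So in any later window, $\mathbb EE_k$ is the time average of $\mathbb EF_k$ over the preceding window, plus a noise contribution. These contributions sum over $k$ to at most $\Xi$.

Multiply (9) by $e^t$ and integrate. Times in consecutive windows differ by at most $2k$, and $2\eta_ke^{2k}=1/8$. This gives
$$
\mathbb E\Phi(H)+\frac18\sum_k\int_0^He^{t-H}\,\mathbb EF_k\,dt\le Z:=2e^{-H}\|b^\star\|^2+\Xi .
$$
The same comparison of windows at time $H$ gives
$$
\sum_k\eta_k\mathbb EE_k(H)\le\tfrac1{16}\big(8Z+e^{-H}\|b^\star\|^2+\Xi\big)\le Z.
$$
By (7) and (8), $\mathbb E\|a-a^\star\|^2\le(\|M\|_{\rm op}+1)Z$. Finally, $\theta_i(\cdot)$ is $\sqrt{\gamma_i}$-Lipschitz and $\|b^\star\|^2\le C(A,\beta)\Delta$. ∎

### A.3 Proof of Theorem 3

We build a problem whose solution consists of blocks of geometrically decreasing size. The direction of each block is found by looking up the previous direction in a large table. The tables belong alternately to two *sides*: agent $i$, and all other agents. Privacy prevents either side from publishing a useful part of its tables in advance.

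We choose, in this order, a large even integer $R$, a small $\zeta>0$ and a small $\eta>0$. None depends on $m$, and $o(1)$ refers to $m\to\infty$.

**Step 1: a scalar chain.** Let $K'=K+\zeta I$ and $B'=K'^{-1}$. Put
$$
\varphi=(K'_{ii}B'_{ii})^{-1/2},\qquad q=\frac{1-\varphi}{1+\varphi},\qquad g=K'e_i,\qquad h=e_i-\frac{B'e_i}{B'_{ii}} .
$$
Then $q\to q_i$ as $\zeta\to0$, $g$ has positive entries, $h_i=0$, and $K'h=g-\varphi^2g_ie_i$. Also $h\ge0$. Indeed, for the diagonal matrix $E=(K'-G)^{-1}$ we have $B'=E-E(A+E)^{-1}E$, and $(A+E)^{-1}$ has nonnegative entries.

For levels $t=0,\dots,R$, define $F^t\in\mathbb R^n$ by
$$
F^{2k}=q^k\big((1-\varphi)e_i-h\big),\qquad F^{2k+1}=q^k\big(qh-(1-\varphi)e_i\big).
$$
The vectors $\bar P^t=-K'F^t$ are then
$$
\bar P^{2k}=q^k\varphi\,(g-\varphi g_ie_i),\qquad \bar P^{2k+1}=q^{k+1}\varphi\,(g+\varphi g_ie_i).
$$
Put $P^t=-KF^t=\bar P^t+\zeta F^t$, which has positive entries for small $\zeta$. Put $P^{-1}=P^{R+1}=0$.

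*Link* $t\in\{0,\dots,R+1\}$ joins levels $t-1$ and $t$. Odd links belong to agent $i$, and even links to every agent $j$ with $h_j>0$. If a link $1\le t\le R$ belongs to $j$, the formulas above give
$$
F_j^{t-1}=-F_j^t>0,\qquad \bar P_j^{t-1}=\bar P_j^t. \tag{10}
$$
Thus $P_j^{t-1}-P_j^t=2\zeta F_j^{t-1}>0$. For small $\eta$, every link $1\le t\le R+1$ of every agent $j$ therefore satisfies
$$
\eta\,(P_j^{t-1}+P_j^t)\le P_j^{t-1}-P_j^t. \tag{11}
$$
By (10), the terms of $-\sum_t\langle F^t,\bar P^t\rangle$ cancel in pairs, except at the two end links. Link $R+1$ contributes a negative amount, so
$$
\Delta_0:=\sum_t\|F^t\|_K^2\le-\sum_t\langle F^t,\bar P^t\rangle\le\varphi\langle h,g\rangle=\varphi(1-\varphi^2)g_i. \tag{12}
$$
Multiplying all these level vectors by a small common factor ensures that $\sum_t(F_j^t)^2\le L_j^2$ for all $j$. Both sides of the final inequality scale by its square, so we omit this factor from the notation.

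**Step 2: losses and data.** Take $N=2^b\in[m^3,2m^3)$. By Hoeffding's inequality for random sign vectors, there are unit vectors $v_1,\dots,v_N$ in dimension $O(\eta^{-2}\log N)$ with $|\langle v_a,v_{a'}\rangle|\le\eta$ for $a\ne a'$. Split $x\in\mathbb R^p$ into blocks $x_0,\dots,x_R$ of this dimension, ignoring unused coordinates, and put $x_{-1}=x_{R+1}=0$.

A record $z$ of agent $j$ specifies a table $\pi_t^z:[N]\to[N]$ for each link $1\le t\le R$ of its side. The tables of links $0$ and $R+1$ are constantly $1$. Let $\mathcal C_j(z)$ be the set of $x$ such that
$$
\langle x_{t-1},v_a\rangle-\langle x_t,v_{\pi_t^z(a)}\rangle\le P_j^{t-1}-P_j^t\quad\text{for all }a\in[N]\text{ and all links }t\text{ of }j. \tag{13}
$$
This set is closed and convex. It is nonempty, because different links of $j$ involve disjoint blocks and the right side is positive for $t\ge1$. Define
$$
\ell_j(\theta;z)=\min_w\Big\{L_j\operatorname{dist}(w,\mathcal C_j(z))+\frac{\beta_j}2\|\theta-w\|^2\Big\},
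$$
with $w=\theta$ if $\beta_j=\infty$. This Moreau envelope is convex, $L_j$-Lipschitz and $\beta_j$-smooth. If $u$ lies in the normal cone of $\mathcal C_j(z)$ at $w$ and $\|u\|\le L_j$, then $u\in\partial\ell_j(w+u/\beta_j;z)$.

Let $M=RNb$ and draw $X\sim\mathcal N(0,I_M)$. Assign $b$ coordinates to each pair $(t,a)$ with $1\le t\le R$, and let their signs encode $\pi_t(a)\in[N]$. These entries are independent and uniform. Put $a_0=1$ and $a_t=\pi_t(a_{t-1})$.

The $m$ records are $z_l=X+\sigma\xi_l$, where $\sigma=1/\log^2m$ and the $\xi_l$ are independent standard Gaussians. Each record is restricted to the tables of its owner's side, and its signs encode the tables $\pi_t^{z_l}$.

Let $\mathcal E$ be the event that every record satisfies $\pi_t^{z_l}(a_{t-1})=a_t$ for all the tables it holds. Only $Rb$ coordinates are involved, and they are standard Gaussian because $a_{t-1}$ is independent of table $t$. Comparing their sizes and the noise with $2\sigma\sqrt{\log m}$ gives
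$$
\Pr(\mathcal E^c)\le2Rb\,\sigma\sqrt{\log m}+2Rb/m=o(1).
$$

**Lemma 1.** *On $\mathcal E$, block $t$ of $\Theta_j^\star$ equals $(P_j^t+F_j^t/\beta_j)v_{a_t}$, and $\Delta=\Delta_0$.*

*Proof.* Let $w_j$ and $U_j$ have blocks $P_j^tv_{a_t}$ and $F_j^tv_{a_t}$. For every record of $j$, the point $w_j$ satisfies (13) with equality when $t=0$ or $a=a_{t-1}$. In the other constraints the left side is at most $\eta(P_j^{t-1}+P_j^t)$, so they hold by (11).

By (10) and the signs of $F^0$ and $F^R$, $U_j$ is a nonnegative combination of the normals of the tight constraints. Hence $U_j\in\partial f_j(\Theta_j)$ for $\Theta_j=w_j+U_j/\beta_j$. Since $P^t=-KF^t$, we also have $\Theta=-GU$. These are the optimality conditions for $\mathcal Q$. ∎

**Step 3: privacy limits information.**

**Lemma 2.** *The transcript satisfies $I(X;\Pi)\le(e^{2\epsilon}m^2+8\delta mM+4m)/\sigma^2$. In particular, $I(X;\Pi)=o(N)$.*

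*Proof.* We may regard $\Pi$ as an $(\epsilon,\delta)$-private function of the unrestricted records. Let $\Psi_\Pi(x)$ be the density of its law given $X=x$ with respect to its law given $X=0$. This is a conditional expectation of the Gaussian likelihood ratio, so it is smooth in $x$, and
$$
\nabla\log\Psi_\Pi(x)=\psi/\sigma,\qquad \psi=\mathbb E\big[\textstyle\sum_l\xi_l\,\big|\,\Pi,X=x\big].
$$
The Gaussian log-Sobolev inequality (Gross, 1975) states that $\operatorname{Ent}(\Psi)\le\frac12\mathbb E[\|\nabla\Psi\|^2/\Psi]$. Applying it to $\Psi_\Pi$ and integrating over transcripts gives $I(X;\Pi)\le\mathbb E\|\psi\|^2/(2\sigma^2)$.

Now fix $x$, and let $J=\mathbb E\|\psi\|^2=\sum_l\mathbb E\langle\psi,\xi_l\rangle$, which is at most $mM$. Let $\mathsf P_l$ be the law of $(\xi_l,\Pi)$, and $\mathsf P_l'$ the product of its marginals. Replacing record $l$ by an independent copy shows that $\mathsf P_l(\mathcal O)\le e^\epsilon\mathsf P_l'(\mathcal O)+\delta$ for all $\mathcal O$. Define $\chi_l(\xi_l,\Pi)\in[0,1]$ by $(1-\chi_l)\mathsf P_l=\min\{\mathsf P_l,e^\epsilon\mathsf P_l'\}$. Then $\mathbb E\chi_l\le\delta$, and
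$$
\mathbb E[(1-\chi_l)\langle\psi,\xi_l\rangle]\le e^\epsilon\,\mathbb E_{\mathsf P_l'}|\langle\psi,\xi_l\rangle|\le e^\epsilon\sqrt J .
$$

Let $Y$ be the operator norm of the $M\times m$ matrix with columns $\xi_l$. It satisfies $\Pr(Y>\sqrt M+\sqrt m+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). As $m\le M$, this gives $\mathbb E(Y-2\sqrt M)_+^2\le2$. Using $Y^2\le8M+2(Y-2\sqrt M)_+^2$, we get
$$
\mathbb E\Big\|\sum_l\chi_l\xi_l\Big\|^2\le\mathbb E\Big[Y^2\sum_l\chi_l\Big]\le8\delta mM+4m .
$$
By Cauchy–Schwarz, $J\le\sqrt J\,\big(e^\epsilon m+\sqrt{8\delta mM+4m}\big)$, which proves the first claim. The second follows from $N\ge m^3$, $M=O(N\log m)$ and $\delta m\le\log^{-6}m$. ∎

**Step 4: the chain advances one link at a time.** Divide the protocol into phases. Phase $2k-1$ is the $k$-th release of agent $i$. Phase $2k$ consists of the releases of the other agents after it and before the next release of $i$. Phase $0$ precedes the first release of $i$, and phases after the protocol stops are empty. Let $Z_t$ consist of the public tape, phases $0,\dots,t$, and $a_0,\dots,a_t$. Let $Z_{-1}$ be the public tape.

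The *state* of a side comprises its coordinates of $X$, its records and its private tapes. The two states are independent. Given $Z_{t-1}$, the new part of $Z_t$ is a function of the state of the side that owns link $t$. By induction, the two states are independent given any $Z_t$.

**Lemma 3.** *For $0\le t<R$, let $\vartheta_t$ be the expected total variation distance between the law of $a_{t+1}$ given $Z_t$ and the uniform law. Then $\vartheta_t=o(1)$.*

*Proof.* Given $Z_{t-1}$, the table $\pi_{t+1}$ is independent of $Z_t$, since links $t$ and $t+1$ belong to opposite sides. Let $d(a)\in[0,1]$ be the distance from uniform of the law of $\pi_{t+1}(a)$ given $Z_{t-1}$. Then $\vartheta_t=\mathbb E\,d(a_t)$, and in particular $\vartheta_0=0$. For $t\ge1$,
$$
\vartheta_t\le\vartheta_{t-1}+\frac1N\sum_a\mathbb E\,d(a)\le\vartheta_{t-1}+\sqrt{\frac{I(\pi_{t+1};Z_{t-1})}{2N}} .
$$
The last step uses Pinsker's inequality, Jensen's inequality and the independence of the entries of $\pi_{t+1}$. By Lemma 2, $I(\pi_{t+1};Z_{t-1})\le I(X;\Pi)+R\log N=o(N)$. ∎

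**Step 5: the error.** Let $T_i$ be the random number of releases of agent $i$, and consider a level $t=2k+2\le R$. On the event $\{T_i\le k\}$, let $y$ be a unit vector whose span contains block $t$ of $\widehat\Theta_i$. Otherwise let $y=v_1$.

The vector $y$ is a function of $Z_{t-1}$ and the state of agent $i$, whereas $a_t$ is a function of $Z_{t-1}$ and the other state. They are therefore independent given $Z_{t-1}$. The Gram matrix of the $v_a$ has norm at most $1+\eta N$, so Lemma 3 gives
$$
\mathbb E\langle y,v_{a_t}\rangle^2\le\eta+1/N+\vartheta_{t-1}=\eta+o(1).
$$

Put $c_k=\varphi(1-\varphi)g_iq^{k+1}$. Since $F_i^t>0$, Lemma 1 shows that on $\mathcal E$, block $t$ of $\Theta_i^\star$ is $v_{a_t}$ times a coefficient of at least $c_k$. On $\mathcal E\cap\{T_i\le k\}$, the squared error in this block is thus at least $c_k^2(1-\langle y,v_{a_t}\rangle^2)$. Summing over $k<R/2$,
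$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|\widehat\Theta_i-\Theta_i^\star\|^2\big]\ge\sum_{k<R/2}c_k^2\big(\Pr(T_i\le k)-\eta-o(1)\big)\ge\big(\mathbb E\,q^{2T_i}-q^R-\eta-o(1)\big)\sum_{k\ge0}c_k^2 .
$$
Jensen's inequality gives $\mathbb E\,q^{2T_i}\ge q^{2T}$. From $1-q^2=4\varphi/(1+\varphi)^2$, $1-\varphi^2\ge q$ and (12),
$$
\sum_{k\ge0}c_k^2=\tfrac14q^2\varphi(1-\varphi^2)^2g_i^2\ge\tfrac14q^3g_i\Delta_0 .
$$
Finally, $\|\widehat\Theta-\Theta^\star\|_A^2\ge\|\widehat\Theta_i-\Theta_i^\star\|^2/G_{ii}$ and $G_{ii}\le g_i$. Hence
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|\widehat\Theta-\Theta^\star\|_A^2\big]\ge\tfrac14q^3\big(q^{2T}-q^R-\eta-o(1)\big)\Delta_0 .
$$
For large $R$, small $\zeta$ and $\eta$, and large $m$, this exceeds $\frac15q_i^{2T+3}\Delta_0$. The event $\mathcal E$ is independent of the protocol's tapes, so some input arising on $\mathcal E$ has at least this expected error. ∎

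## B Propagation with Neighbor Broadcasts Only

Here we take all $\beta_i=\infty$, so that $K=G$ and $B=A$. This choice is valid for smooth losses too. If their true constants satisfy $\beta_j\ge A_{jj}$ for all $j$, it increases $r_i$ by a factor of at most $3$, because $\operatorname{diag}(A)^{-1}\preceq2G$.

Step (3) now changes $U$ only at agent $i$ and its neighbors. The one non-local quantity is $\Theta=-GU$, which the agents can track by model propagation. Let $\kappa\ge1$ be the least number with $\operatorname{diag}(A)\preceq\kappa A$. Agent $i$ keeps a public estimate $X_i$, initially $0$, and has two clocks.

- At rate $4\tau_i$, it computes (2) with $X_i$ in place of $\Theta_i$. It adds the noise (6), with $4\tau_i$ in place of $\tau_i$ throughout the schedule, and broadcasts the result. Step (3) is applied with $x$ equal to half of this vector.
- At rate $24\kappa^2$, it sets $X_i\leftarrow(\sum_jW_{ij}X_j-U_i)/A_{ii}$ and broadcasts $X_i$. This step uses no data.

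**Proposition 2.** *This protocol has the privacy guarantee of Theorem 1, and agent $i$ makes $4\tau_iH$ releases in expectation. The error $\mathbb E\|X(H)-\Theta^\star\|_A^2$ is at most $18$ times the bound of Theorem 1.*

*Proof.* The privacy proof is unchanged. Let $Y=X+GU$, $P=\|Y\|_A^2$ and $\Phi=V+P/2$. Inequality (5) now holds with $w_i+Y_i$ in place of $w_i$. Together with (4), it shows that a noiseless release satisfies
$$
\tau_i(V^+-V)\le\tfrac12\langle u_i,w_i\rangle+\tfrac12\langle u_i+d_i,Y_i\rangle-\tfrac14\gamma_i\|d_i\|^2 .
$$
The release adds $(Ge_i+\gamma_ie_i)d_i^\top/(4\tau_i)$ to $Y$, so
$$
\tau_i(P^+-P)=\tfrac12\langle d_i,Y_i+\gamma_i(AY)_i\rangle+\tfrac14\gamma_i\|d_i\|^2 .
$$
Combine these, maximize over each $d_i$, and use $\sum_i\langle u_i,Y_i\rangle\le(V+P)/2$. This gives
$$
\sum_i\tau_i(\Phi^+-\Phi)\le-\frac V4+\frac P4+2\sum_i\frac{\|\frac34Y_i+\frac14\gamma_i(AY)_i\|^2}{\gamma_i}\le-\frac V4+\frac P4+\frac52\kappa P .
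$$
The last step uses convexity of the squared norm, $1/A_{ii}\le\gamma_i\le\kappa/A_{ii}$, $\sum_iA_{ii}\|Y_i\|^2\le\kappa P$, and
$$
P/\kappa\le\sum_i\|(AY)_i\|^2/A_{ii}\le2P.
$$
An update of $X_i$ lowers $P$ by $\|(AY)_i\|^2/A_{ii}$, so these updates lower $\Phi$ at rate at least $12\kappa P$. Adding the releases at rate $4\tau_i$ and their noise,
$$
\frac d{dt}\mathbb E\Phi\le-\mathbb E\Phi+\frac32\,p\sum_i\gamma_i\mathbb E\sigma_i(t)^2 .
$$
Integrating as in Section A.1 bounds $\mathbb E\Phi(H)$ by $e^{-H}\Delta$ plus six times the noise term of Theorem 1. To conclude, note that $\|X-\Theta^\star\|_A^2\le(\sqrt V+\sqrt P)^2\le3\Phi$. ∎
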